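# A SHORT PROOF OF PICKANDS' THEOREM ON EFFICIENT DENSITY ESTIMATION, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A probability density can be estimated by truncating the empirical characteristic function and inverting the Fourier transform. The best truncation point depends on the unknown density, and Pickands [7] showed how it may be found from the sample. Let $Y_1,\dots,Y_n$ be independent observations from a square integrable density with characteristic function $\varphi$. Put $p\equiv|\varphi|^2$ and $\tilde\varphi_n(t)\equiv n^{-1}\sum_j e^{iY_jt}$. Then

$$E\tilde\varphi_n(t)=\varphi(t),\qquad E|\tilde\varphi_n(t)-\varphi(t)|^2=(1-p(t))/n. \tag{1.1}$$

For a nonrandom weight $A(t)$, the mean squared error of $A\tilde\varphi_n$ is therefore $|A|^2(1-p)/n+|1-A|^2p$. Minimizing at each $t$ and integrating gives the benchmark of Watson and Leadbetter [10],

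$$J_n^2=2\int_0^\infty\frac{p(1-p)}{1+(n-1)p}\,dt. \tag{1.2}$$

The estimator which equals $\tilde\varphi_n(t)$ for $|t|\le\hat t_n$, and $0$ elsewhere, has integrated squared error

$$X_n^2=2\int_0^{\hat t_n}|\tilde\varphi_n-\varphi|^2\,dt+2\int_{\hat t_n}^\infty p\,dt. \tag{1.3}$$

By Parseval's identity, this is $2\pi$ times that of the corresponding density estimate. The main result of [7], made up of Theorems 4.1 and 4.2 there, concerns a class $D_\infty$ of characteristic functions of exponential decrease. It provides statistics $\hat t_n$, depending on a number $\theta$ and a sequence $f_n$, for which

$$\limsup_{n\to\infty}E\min(c,\,X_n^2/J_n^2)\le1\qquad\text{for all }c<\infty. \tag{1.4}$$

We give a short proof, based on two observations. First, $-t^{-\kappa}\log p(t)$ is eventually increasing for some $\kappa>0$, and this supplies every estimate of $\varphi$ that is needed. Second, Pickands' statistic is a multiple of the measure of a set of frequencies. So it is enough to bound the chance that a single frequency is misclassified, and then to integrate.

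One point in the statement needs care. Pickands works with "the solution" $t_n$ of $p(t)=1/(n-1)$. For large $n$ the positive solution is unique exactly when $\varphi$ has no real zeros, and for such $\varphi\in D_\infty$ we prove his theorems as they stand. If $\varphi$ has zeros, we take the largest solution. His first theorem remains true, but the second can fail, and (1.4) with it. We prove the second under a condition, (3.6), on the set where $\varphi$ nearly vanishes. This covers every pair $\varphi,\theta$ for which (1.4) holds with all the permitted sequences $f_n$. When $f_n=1/\log\log n$ the condition is automatic, so a single estimator satisfies (1.4) throughout $D_\infty$.

Sections 2 and 3 contain the whole proof. Section 4, which is not needed for it, gives the counterexample. It also shows that, under (3.6), Pickands' estimator is efficient in mean square.

**2. Minimum mean squared error.** Write $L\equiv-\log p$ and $N\equiv n-1$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

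DEFINITION. For $0<\gamma<\infty$, we say that $\varphi\in D_\gamma$ if there is a constant $0<C<\infty$ such that

$$L(t)\sim Ct^\gamma,\qquad L'(t)\sim C\gamma t^{\gamma-1}\qquad\text{as }t\to\infty. \tag{2.1}$$

The union of these classes is $D_\infty$.

Let $\varphi\in D_\gamma$, and fix $0<\kappa<\gamma$. Since $tL'(t)/L(t)\to\gamma$, there is a $t_0>0$ such that

$$L(t)/t^\kappa\ \text{ is positive, finite and increasing on }[t_0,\infty). \tag{2.2}$$

In particular $p$ decreases strictly to $0$ on $[t_0,\infty)$. So there is just one $t_n>t_0$ with $p(t_n)=1/N$, and by (2.1),

$$t_n\sim(C^{-1}\log n)^{1/\gamma}. \tag{2.3}$$

THEOREM 2.1. *If $\varphi\in D_\infty$, then $\int_{t_n}^\infty p\,dt=o(t_n/n)$ and $J_n^2\sim2t_n/n$.*

Both assertions come from the following lemma, which will also locate the truncation point in Section 3.

LEMMA 2.1. *We have $Np(ut_n)\ge N^{1-u^\kappa}$ if $t_0/t_n\le u\le1$, and $Np(ut_n)\le N^{1-u^\kappa}$ if $u\ge1$.*

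PROOF. By (2.2), $L(ut_n)$ is at most $u^\kappa L(t_n)=u^\kappa\log N$ in the first case, and at least this in the second. ∎

PROOF OF THEOREM 2.1. By the lemma and dominated convergence,

$$\frac N{t_n}\int_{t_n}^\infty p\,dt\le\int_1^\infty N^{1-u^\kappa}\,du\to0.$$

For fixed $0<u<1$ we have $p(ut_n)\to0$ and, by the lemma, $Np(ut_n)\to\infty$. So by (1.2) and bounded convergence,

$$\frac{NJ_n^2}{2t_n}\ge\int_0^1(1-p(ut_n))\,\frac{Np(ut_n)}{1+Np(ut_n)}\,du\to1.$$

In the other direction, (1.2) gives $J_n^2\le2t_n/N+2\int_{t_n}^\infty p\,dt$. ∎

**3. The main result.** The next two theorems correspond to Theorems 4.1 and 4.2 of [7]. Lebesgue measure is denoted by $\lambda$.

THEOREM 3.1. *Let $\varphi\in D_\infty$, and let $\hat t_n$ be any statistic such that*

$$P\{t_n\le\hat t_n\le(1+\epsilon)t_n\}\to1\qquad\text{for every }\epsilon>0. \tag{3.1}$$

*Then (1.4) holds.*

PROOF. Let $G_n$ be the event in (3.1). On $G_n$, by (1.3),

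$$X_n^2\le2\int_0^{(1+\epsilon)t_n}|\tilde\varphi_n-\varphi|^2\,dt+2\int_{t_n}^\infty p\,dt.$$

Hence, by (1.1) and Theorem 2.1,

$$E[X_n^2;G_n]\le(1+\epsilon+o(1))J_n^2. \tag{3.2}$$

The complement of $G_n$ contributes at most $cP(G_n^c)\to0$ to the expectation in (1.4). Now let $\epsilon\to0$. ∎

Pickands' statistic is defined as follows. Fix $0<\theta<1$, and put $b_n\equiv\exp\{(\log n)^\theta\}$ and $a_n\equiv n/b_n$. Call a sequence $f_n$ *admissible* if

$$f_n\to0,\qquad(\log n)^{1-\theta}f_n\to\infty. \tag{3.3}$$

For such a sequence, let

$$S_n\equiv\{t\in[0,b_n]:|\tilde\varphi_n(t)|^2\ge1/a_n\},\qquad\hat t_n\equiv(1+f_n)\lambda(S_n). \tag{3.4}$$

To allow for zeros of $\varphi$, we introduce

$$z_n\equiv\lambda\{t\in[0,t_0]:p(t)<4/a_n\}. \tag{3.5}$$

For large $n$ this does not depend on the choice of $t_0$, and it is $0$ if $\varphi$ has no zeros.

THEOREM 3.2. *Let $\varphi\in D_\infty$, and let $f_n$ be admissible. Suppose that $\varphi$ has no real zeros or, more generally, that*

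$$z_n=o(t_nf_n). \tag{3.6}$$

*Then the statistic (3.4) satisfies (3.1), and therefore (1.4) holds.*

PROOF. Let

$$B_n\equiv\{t\in[0,b_n]:|\tilde\varphi_n(t)-\varphi(t)|\ge\tfrac12a_n^{-1/2}\}.$$

By the triangle inequality, a point of $[0,b_n]\setminus B_n$ belongs to $S_n$ if $p(t)\ge4/a_n$, and does not if $p(t)\le1/(4a_n)$.

For $t\ge t_n$ we have $p(t)\le1/N\le1/(4a_n)$. At $r_n\equiv(1-f_n/2)t_n$, Lemma 2.1 and (3.3) give

$$Np(r_n)\ge\exp\{(\kappa/2+o(1))f_n\log n\}\ge4b_n,$$

so that $p\ge4/a_n$ on $[t_0,r_n]$. Since $t_n<b_n$ by (2.3), it follows that

$$r_n-z_n-\lambda(B_n\cap[0,t_n])\le\lambda(S_n)\le t_n+\lambda(B_n). \tag{3.7}$$

By (1.1) and Chebyshev's inequality, each $t$ lies in $B_n$ with probability at most $4a_n/n=4/b_n$. Integrating over $t$, and noting that $b_nf_n\to\infty$, we get

$$E\lambda(B_n)\le4=o(t_n),\qquad E\lambda(B_n\cap[0,t_n])\le4t_n/b_n=o(t_nf_n).$$

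Multiply (3.7) by $(1+f_n)/t_n$, and apply (3.6) and Markov's inequality. The result is

$$1+f_n/2+o_P(f_n)\le\hat t_n/t_n\le1+o_P(1),$$

which implies (3.1). ∎

Since $z_n\le t_0$, condition (3.6) holds whenever $t_nf_n\to\infty$, whatever the zeros of $\varphi$ may be. By (2.3), this is so for every admissible sequence if $\gamma\le1/(1-\theta)$. It is so for every $\varphi\in D_\infty$ if $f_n=1/\log\log n$.

**4. Mean-square efficiency and the effect of zeros.** In the next two theorems, $\hat t_n$ is the statistic (3.4).

THEOREM 4.1. *Under the hypotheses of Theorem 3.2, $EX_n^2/J_n^2\to1$.*

THEOREM 4.2. *Let $\varphi\in D_\infty$ and $0<\theta<1$, and put $h_n\equiv t_n(\log n)^{\theta-1}$. Then (1.4) holds for every admissible sequence if and only if $z_n=O(h_n)$. There is a $\varphi\in D_2$ which violates this condition for every $\theta<\frac12$.*

The proofs use a sharper bound on $B_n$.

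LEMMA 4.1. $P\{\lambda(B_n)>1/n\}=o(n^{-2})$.

PROOF. By Hoeffding's inequality [6], the average of $n$ independent variables with values in $[-1,1]$ differs from its expectation by $x$ or more with probability at most $2e^{-nx^2/2}$. Apply this to the real and imaginary parts of $\tilde\varphi_n(t)$, with $x^2=1/(8a_n)$. We obtain $P\{t\in B_n\}\le4e^{-b_n/16}$. By integration and Markov's inequality, the probability in question is at most $4nb_ne^{-b_n/16}$. This is $o(n^{-2})$, because $b_n/\log n\to\infty$. ∎

PROOF OF THEOREM 4.1. Since $1/n=o(t_nf_n)$, (3.6) and (3.7) show that $G_n$ occurs whenever $\lambda(B_n)\le1/n$. Thus $P(G_n^c)=o(n^{-2})$. For every sample, $X_n^2\le16b_n+2\int_0^\infty p\,dt=O(n)$. Hence $E[X_n^2;G_n^c]=o(J_n^2)$, and (3.2) gives $\limsup EX_n^2/J_n^2\le1$. On the other hand, by (1.1) and (1.3),

$$EX_n^2\ge\frac2n\int_0^{t_n}(1-p)\,dt-8t_nP(G_n^c)\sim\frac{2t_n}n\sim J_n^2.\qquad∎$$

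PROOF OF THEOREM 4.2. If $z_n=O(h_n)$, then (3.6) holds for every admissible sequence, and Theorem 3.2 applies.

Suppose instead that $z_n/h_n$ is unbounded. Let $w_n\equiv\lambda\{t\in[0,t_0]:p(t)\le1/(4a_n)\}$. If $m$ is large and $n=\lfloor m^{1/2}\rfloor$, then $w_n\ge z_m$ and $h_n\le3h_m$. So $w_n/h_n\to\infty$ along a subsequence. Put $f_n=(w_nh_n)^{1/2}/t_n$ on this subsequence, and $f_n=1/\log\log n$ off it. This sequence is admissible, since $w_n\le t_0$.

From now on we keep to the subsequence, on which $t_nf_n+1/n=o(w_n)$. The argument for (3.7) gives $\lambda(S_n)\le t_n-w_n+\lambda(B_n)$. By Lemma 4.1, with probability tending to one,

$$\hat t_n\le t_n-w_n/2=(1-2\delta_n)t_n,\qquad\text{where }\delta_n\equiv w_n/(4t_n).$$

Here $\delta_n\to0$ and $\delta_n\ge(\log n)^{\theta-1}$. On this event, (1.3) and Lemma 2.1 yield

$$X_n^2\ge2\delta_nt_n\,p((1-\delta_n)t_n)\ge\frac{2t_n}N\cdot\frac{\exp\{\frac12\kappa(\log n)^\theta\}}{\log n}.$$

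So $X_n^2/J_n^2\to\infty$ in probability along the subsequence, and (1.4) fails for every $c>1$.

For the example, take a real, twice continuously differentiable function $g$, vanishing outside $[-2,2]$, with $g(s)=e^{-s}$ for $|s|\le1$. For $M>2$ let

$$\psi(t)\equiv e^{-|t|}-e^{-M}g(|t|-M).$$

The inverse Fourier transform of $e^{-|t|}$ is $1/\{\pi(1+x^2)\}$. That of $g(|t|-M)$ is real, and two integrations by parts bound its modulus by $K/(1+x^2)$, with $K$ independent of $M$. For large $M$, therefore, $\psi$ is the transform of a nonnegative integrable function. As $\psi(0)=1$, it is a characteristic function, and so is $\varphi(t)\equiv\psi(t)e^{-t^2}$.

For $t\ge M+2$ we have $L(t)=2t^2+2t$, so $\varphi\in D_2$. But $\varphi$ vanishes on $[M-1,M+1]$, so $z_n\ge2$. By (2.3), $h_n\to0$ when $\theta<\frac12$. ∎

REMARK. In [7], (1.4) is written with a limit, although it is the upper limit that is estimated. The limit does exist under the hypotheses of Theorem 3.1. To see this, regard $\xi_j(t)\equiv e^{iY_jt}-\varphi(t)$ as an element of $L_2[-t_n,t_n]$. When $\hat t_n\ge t_n$,

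$$nX_n^2\ge n^{-1}\sum_j\|\xi_j\|^2+2n^{-1}\sum_{j<k}\langle\xi_j,\xi_k\rangle.$$

Each $\|\xi_j\|^2$ is at least $2t_n-2\int|\varphi|\,dt$. The inner products are real and uncorrelated, with mean $0$ and variance

$$\int_{-t_n}^{t_n}\int_{-t_n}^{t_n}|\varphi(s-t)-\varphi(s)\varphi(-t)|^2\,ds\,dt=O(t_n).$$

Hence $X_n^2/J_n^2\ge1-o_P(1)$. Together with (1.4), this shows that the limit is $\min(c,1)$.

**5. Discussion.** The estimator is due to Pickands [7]. So are the asymptotic formula for $J_n^2$, which he obtains for wider classes, and the argument for Theorem 3.1. The simplification lies in Lemma 2.1 and the counting inequality (3.7), which take the place of his Lemmas 2.1, 2.2 and 4.1–4.6. He applies Chebyshev's inequality to an integrated error, and passes through a second root $s_n$, defined by $p(s_n)=1/a_n$, whose distance from $t_n$ has to be evaluated. Neither step is needed here. We know of no other proof of his theorem.

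The zeros are overlooked in Lemma 4.4 of [7]. There a shortfall in $\lambda(S_n)$ is attributed to sampling error beyond $t_0$, whereas it may come from $[0,t_0]$. Theorem 4.2 shows that the statement for all $\varphi\in D_\infty$ and all admissible sequences is false. We do not claim that (3.6) is necessary for each individual sequence $f_n$. The freedom to alter a characteristic function away from the origin, used in the example, is classical; see Gneiting [5] for related phenomena.

The proofs of Theorems 2.1, 3.1, 3.2 and 4.1 use (2.1) only through (2.2) and the bound $t_n=O((\log n)^{1/\kappa})$, which follows from (2.2). These theorems therefore hold whenever (2.2) does, without differentiability.

Nonrandom truncation was studied further by Davis [2]. Other rules which threshold the empirical characteristic function have been given by Politis [8], Duval and Kappus [3], and Ammous, Dedecker and Duval [1]. The last two papers use Hoeffding's inequality, as we do in Lemma 4.1, and [3] obtains an oracle bound with a logarithmic loss. Rigollet [9] and Efromovich [4] prove sharp oracle inequalities for blockwise shrinkage, over much wider classes of densities. These results concern different estimators, and do not contain Theorem 3.2.
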